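\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Optimal recovery of arbitrary activation pathways in\\ Deep Convolutional Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Deep Convolutional Sparse Coding (DCSC), random signs allow a thresholding layer to recover any fixed support with about $\mu^{-2}/\ln N$ activations per stripe, where $\mu$ is the coherence and $N$ the number of neurons. We determine when this logarithm can be removed. For quantised activations and weight matrices of bounded norm, $T$ weight tied layers replace $\ln N$ by its $T$ times iterated version. Thus $\ln^*N$ layers give exact recovery at sparsity of order $\mu^{-2}$, which is linear in the dimension for maximally incoherent dictionaries. This holds on every support, even when the active filters are linearly dependent, and errors do not accumulate through a deep model. For magnitudes known only to lie in $[1,R]$, we prove that the largest sparsity up to $\mu^{-2}$ which any decoder can guarantee has order
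\[
\mu^{-1}+\frac{\mu^{-2}}{1+(R-1)^2\ln N},
\]
whenever $\mu^{-4}\le N\le\exp(\mu^{-1+\gamma})$ for a fixed $\gamma>0$.
\end{abstract}

\section{Introduction}
Papyan, Romano and Elad \cite{PRE} showed that the forward pass of a convolutional network can be read as an algorithm for a sequence of sparse coding problems. One can then ask whether the network finds the activation pathway of a data point, meaning the neurons that generated it. Their guarantees allow about $\mu^{-1}$ active neurons in each local neighbourhood, or stripe, where $\mu$ is the coherence of the weight matrix. For redundant dictionaries this is at best the square root of the dimension. Murray and Tanner \cite{MT}, building on Schnass and Vandergheynst \cite{SV}, gave the filters random signs and raised the bound to about $\mu^{-2}/(R^2\ln N)$. Here $R$ is the dynamic range of the activations and $N$ is the number of neurons in the layer.

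In their Deep Convolutional Sparse Coding (DCSC) model only the signs are random. This suits a deep network, whose filters are fixed and whose hidden supports are dictated by the layers above. It also means that the usual routes to linear sparsity, which need a random matrix or a random support, are unavailable. The bound of \cite{MT} forces the fraction of active neurons to vanish as the signal grows. It does not say whether this is a weakness of the forward pass or whether the data no longer determine the pathway.

We show that the answer depends on what is known about the magnitudes. If they are quantised, the logarithm is a weakness of the forward pass. Each additional layer of a weight tied decoder replaces it by its own logarithm (Theorem \ref{thm:main}), and this rate is sharp for the architecture (Theorem \ref{thm:depth}). To our knowledge this is the first coherence based guarantee of exact recovery at linear sparsity that holds on every support. If the magnitudes range over a fixed interval, then no decoder can remove the logarithm or the dependence on $R$, except at sparsities of order $\mu^{-1}$. Theorem \ref{thm:law} gives the optimal sparsity, up to constants, in both regimes and throughout the transition between them.

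The main difficulty is that the errors made by one layer depend on the same signs which must cancel them at the next. We handle this with a Bernstein inequality for dependent vectors whose entries are rarely nonzero, proved by the entropy method \cite{BG,BLM}.

\section{Inference in a deep sparse model with quantised activations}
\subsection{The DCSC model and a quantising decoder}
A \emph{convolutional matrix} $A\in\R^{n'M\times nM}$ is formed from a local dictionary in $\R^{rn'\times n}$ by shifting it circularly, with stride $n'$, to each of $M$ positions. Its $N=nM\ge2$ columns $a_i$, the atoms, have unit norm. The atoms at one position are supported on a \emph{patch} of $rn'$ consecutive coordinates. The \emph{stripe} at a position consists of the atoms at most $r-1$ positions away. We write $\|v\|_P$ and $\|x\|_Q$ for the largest Euclidean norm of $v$ on a patch and of $x$ on a stripe. The \emph{stripe sparsity} of $x$ is its largest number of nonzeros in a stripe, and the \emph{coherence} of $A$ is $\max_{i\neq j}|\langle a_i,a_j\rangle|$. Matrix norms are spectral.

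\begin{definition}[DCSC encoder \cite{MT}]
For $l\in[L]$ we are given the following.
\begin{itemize}
\item A deterministic convolutional matrix $A^{(l)}\in\R^{n_{l-1}M\times n_lM}$, with $N_l=n_lM$ atoms and coherence at most $\mu_l>0$.
\item A diagonal matrix $D^{(l)}$ of uniform random signs. All signs, in all layers, are independent.
\end{itemize}
A fixed latent code $x^{(L)}$ generates the representations $x^{(l-1)}=A^{(l)}D^{(l)}x^{(l)}$. We observe $\hat x^{(0)}=x^{(0)}+v^{(0)}$, where $v^{(0)}$ is noise. The activation pathway is the sequence $\{\supp(x^{(l)})\}_{l=1}^L$.
\end{definition}

We allow any number $n_0$ of input channels and any filter lengths. The noise may depend on the signs.

An \emph{alphabet} with step $\Delta$ and range $K\ge1$ is a symmetric set $\mathcal X\subset[-K\Delta,K\Delta]$ which contains $0$ and whose points are at least $\Delta$ apart. Its \emph{activation function} $\phi$ is the following odd, smoothed staircase. It equals $\xi\in\mathcal X$ on the plateau $[\xi-2\Delta/5,\xi+2\Delta/5]$. It joins consecutive plateaus by a rescaled copy of the cubic $3t^2-2t^3$, $t\in[0,1]$, and is constant beyond the outermost ones. When $\Delta=1$ we have $|\phi'|\le8$, and $\phi'$ is $150$-Lipschitz. Scalar functions act on vectors entrywise.

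\begin{definition}[Quantising decoder]
Given $A$, $D$ and an alphabet, a block of depth $T$ maps an input $y$ to $\hat x_T$, where $\hat x_0=0$ and
\begin{equation}\label{eq:block}
\hat x_t=\phi\big(\hat x_{t-1}+(AD)^\top(y-AD\hat x_{t-1})\big),\qquad t\in[T].
\end{equation}
Given an alphabet $\mathcal X_l$ for each layer, the decoder obtains $\hat x^{(l)}$ by applying the block for $A^{(l)},D^{(l)},\mathcal X_l$ to $\hat x^{(l-1)}$.
\end{definition}

For $T=1$ this is the usual forward pass with the sparsifying activation $\phi$. For larger $T$ it is a convolutional network with skip connections and no new weights. The recursion itself is a form of multistage interference cancellation, introduced in communications by Varanasi and Aazhang \cite{VA}.

We write $\bar x^{(l)}$ for the entrywise rounding of $x^{(l)}$ to $\mathcal X_l$, and $v^{(l)}=\bar x^{(l)}-x^{(l)}$ for $l\ge1$. If the latent code and each weight matrix have entries that are integer multiples of a fixed step, then so does every $x^{(l)}$, and the alphabets can be chosen so that $v^{(l)}=0$.

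\subsection{Existing guarantees for activation pathway recovery}
Codes of stripe sparsity below $(1+\mu^{-1})/2$ can be recovered whatever their signs and magnitudes \cite{PSE}. Beyond this, the bound of \cite{SV,MT} recovers a layer with probability $1-\delta$ when
\begin{equation}\label{eq:old}
\mu^2S\,x_{\max}^2+\zeta^2\le\frac{x_{\min}^2}{8\ln(2N/\delta)}.
\end{equation}
Here $S$ is the stripe sparsity, $x_{\min}$ and $x_{\max}$ are the extreme nonzero magnitudes, and $\zeta$ bounds the incoming error on a patch. In \cite{PRE,MT} the bound on $\zeta$ is multiplied at each layer by the square root of the number of activations in a patch.

More is known when there is more randomness. Tropp \cite{Tropp} and Cand\`es and Plan \cite{CP} analyse $\ell_1$ minimisation on random supports, with a logarithmic loss, under assumptions on the coherence and norm of the dictionary. Kuppinger, Durisi and B\"olcskei \cite{KDB} allow part of the support to be arbitrary. Linear sparsity has recently been reached for subsampled unitary matrices on random supports \cite{Chen}, and \cite{Proj} gives a criterion for Gaussian phase transitions which covers several families of tight frames. Such guarantees cannot hold on every support. Above sparsity of order $\mu^{-1}$ the active atoms can be linearly dependent, and then the code is never the unique $\ell_1$ minimiser.

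Finite alphabets have been studied for random matrices, both through interference cancellation \cite{HLV} and through convex programming \cite{KKLP}. The universality theorems of \cite{DSL,WZF} describe iterations like \eqref{eq:block} for structured matrices with random signs. They use independent, identically distributed signals or a random permutation, and they control averages over the coordinates after a fixed number of steps. We need every coordinate of an arbitrary code.

\section{Recovery of activation pathways at linear density}\label{sec:upper}
We measure the density of a code by its \emph{crosstalk}
\[
\rho(x)=\max_i\sum_{j\ne i}\langle a_i,a_j\rangle^2x_j^2,
\]
written $\rho_l$ for the matrix $A^{(l)}$. If $x$ has stripe sparsity $S$, then $\rho(x)\le\mu^2S\|x\|_\infty^2$.

We use two classical inequalities. Let $\eps$ be uniform on $\{-1,1\}^N$ and let $\eps^k$ be $\eps$ with its $k$th sign flipped. For a function $f$ of $\eps$ put $f^k(\eps)=f(\eps^k)$, and for $g>0$ put $\Ent(g)=\Ex[g\ln g]-\Ex g\,\ln\Ex g$.

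\begin{theorem}[Rademacher concentration and log-Sobolev inequality {\cite[Chapters 2 and 5]{BLM}}]
For all $u\in\R^N$, $t>0$ and $f:\{-1,1\}^N\to\R$,
\begin{align}
\prob(|\langle u,\eps\rangle|\ge t)&\le2\exp\big(-t^2/(2\|u\|_2^2)\big),\label{eq:hoeff}\\
\Ent(e^f)\le\frac12\sum_k\Ex\big(e^{f/2}-e^{f^k/2}\big)^2&\le\frac14\sum_k\Ex\big[(f-f^k)_+^2e^f\big].\label{eq:lsi}
\end{align}
\end{theorem}

For $u\ge1$ define $\ln^{[0]}u=u$ and $\ln^{[t+1]}u=\max\{1,\ln(\ln^{[t]}u)\}$. Let $\ln^*u$ be the least $t\ge1$ with $\ln^{[t]}u=1$. Our main recovery guarantee is as follows.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $T\ge1$ and $\delta\in(0,1/2]$. For each $l\in[L]$ let $\mathcal X_l$ have step $\Delta_l$ and range $K_l$, let $\kappa_l\ge\max\{2,\|A^{(l)}\|^2\}$, and suppose that
\begin{equation}\label{eq:H0}
\mu_l\ln(N_l/\delta)\le(C\kappa_lK_l)^{-6\cdot4^T}.
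\end{equation}
Let $H$ be the event that, for every $l\in[L]$, we have $\|v^{(l-1)}\|_P\le\Delta_l/20$ on the patches of $A^{(l)}$, and
\begin{equation}\label{eq:H1}
\rho_l(\bar x^{(l)})\le\frac{c\,\Delta_l^2}{\ln(\kappa_lK_l)+\ln^{[T]}(N_l/\delta)},\qquad
\rho_l(v^{(l)})\le\frac{c\,\Delta_l^2}{\ln(N_l/\delta)},\qquad
\|v^{(l)}\|_\infty\le\frac{\Delta_l}{20}.
\end{equation}
Then, with probability at least $\prob(H)-L\delta$, the decoder with blocks of depth $T$ returns $\hat x^{(l)}=\bar x^{(l)}$ for all $l\in[L]$. In that case it recovers the activation pathway, provided no nonzero activation is rounded to zero.
\end{theorem}

The hypotheses form an event because the hidden codes are random. In contrast with \eqref{eq:old}, the full logarithm multiplies only the crosstalk of the rounding error. Moreover, the error passed to the next layer is just this rounding error, so nothing accumulates.

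Consider exactly quantised codes with $\kappa$ and $K$ bounded, and take $T=\ln^*(N/\delta)$. Then \eqref{eq:H1} holds for every support with
\[
S\le\frac{c'\mu^{-2}}{K^2\ln(\kappa K)},
\]
where $c'$ is absolute. For any fixed $\gamma>0$ and small $\mu$, condition \eqref{eq:H0} holds whenever $\ln(N/\delta)\le\mu^{-1+\gamma}$. Indeed $T\le\ln^*(1/\mu)+1$, so $4^T=o(\ln(1/\mu))$. For example, let $A$ be the union of the standard and Hadamard bases of $\R^m$. Every code in $\{0,\pm1\}^{2m}$ with at most $c'm$ nonzeros is then recovered exactly with probability at least $1-\exp(-m^{1/2-o(1)})$.

We obtain Theorem \ref{thm:main} from a single layer statement. The error entering a hidden layer depends on that layer's signs, so we need the statement for all noise vectors at once.

\begin{lemma}\label{lem:single}
Drop the index $l$. Suppose that $A$ satisfies \eqref{eq:H0}, and that a deterministic code $x$ satisfies \eqref{eq:H1} with rounding error $\bar x-x$. With probability at least $1-\delta$, the block \eqref{eq:block} maps $ADx+v$ to $\bar x$ for every $v$ with $\|v\|_P\le\Delta/20$.
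\end{lemma}

The idea is that if each neuron errs with probability $q$, then the crosstalk of these errors should have variance of order $q$. The next layer should then err with probability $\exp(-\Omega(1/q))$. The dependence between the errors will cost a factor which grows doubly exponentially with the number of layers, but this is negligible against a tower of exponentials.

For a map $X:\{-1,1\}^N\to\R^N$, let $\nabla X(\eps)$ be the matrix with $k$th column $X(\eps)-X(\eps^k)$. Call $X$ \emph{$B$-regular} if $\|\nabla X(\eps)\|\le B$ for all $\eps$. Regularity constants add under sums, and applying a fixed matrix multiplies the constant by at most its norm. We write $\circ$ for the entrywise product.

\begin{lemma}\label{lem:reg}
Let $X$ be $B$-regular with $B\ge1$. If $h:\R\to\R$ has $|h'|\le C_1$ and $h'$ is $C_1$-Lipschitz, then $h(X)$ is $2C_1B^2$-regular.
\end{lemma}

\begin{proof}
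By Taylor's theorem $\nabla h(X)=\operatorname{diag}(h'(X))\nabla X+Z$, where $|Z_{jk}|\le\frac12C_1(\nabla X)_{jk}^2$. Each row and column of $\nabla X$ has Euclidean norm at most $B$. The absolute row and column sums of $Z$ are therefore at most $\frac12C_1B^2$, and by Schur's test so is $\|Z\|$.
\end{proof}

The next lemma is the main tool. It is close in spirit to Adamczak's Hanson--Wright inequality for dependent vectors \cite{Adam}. What matters for us is the factor $q$ in the variance.

\begin{lemma}\label{lem:bern}
Let $B\ge1$, and let $Y$ and $X$ be $B$-regular maps into $[-B,B]^N$ and $[0,1]^N$ respectively. Suppose that $\Ex Y=0$, that $X_j=1$ whenever $Y_j\ne0$, and that $\prob(X_j\ne0)\le q$ for all $j$. For $u\in\R^N$ put $W=\|u\circ X\|_2^2$. Then
\begin{align}
\ln\Ex e^{\theta W}&\le2\theta q\|u\|_2^2&&\text{if }0\le\theta\le(2B\|u\|_\infty)^{-2},\label{eq:W}\\
\ln\Ex e^{\langle u,Y\rangle}&\le10B^4q\|u\|_2^2&&\text{if }\|u\|_\infty\le(5B^3)^{-1}.\label{eq:Y}
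\end{align}
\end{lemma}

\begin{proof}
We first recall an argument of Bobkov and G\"otze \cite{BG}. For functions $f$ and $U\ge0$ on the cube,
\begin{equation}\label{eq:herbst}
\Ent(e^{\lambda f})\le\lambda^2\Ex[Ue^{\lambda f}]\ \text{ for all }\lambda\in(0,1]
\quad\Longrightarrow\quad\Ex e^{f-\Ex f}\le\Ex e^{2U}.
\end{equation}
To see this, apply the duality inequality $\Ex[Vg]\le\Ent(g)+\Ex g\,\ln\Ex e^V$ with $V=2\lambda^2U$ and $g=e^{\lambda f}$. With the hypothesis and Jensen's inequality it gives
\[
\Ent(e^{\lambda f})\le\Ex e^{\lambda f}\,\ln\Ex e^{2\lambda^2U}\le\lambda^2\,\Ex e^{\lambda f}\,\ln\Ex e^{2U}.
\]
This says that the derivative of $\lambda^{-1}\ln\Ex e^{\lambda f}$ is at most $\ln\Ex e^{2U}$. Integrating over $(0,1]$ proves \eqref{eq:herbst}.

By convexity $W-W^k\le2\langle u\circ u\circ X,X-X^k\rangle$, so regularity gives
\[
\sum_k(W-W^k)_+^2\le4B^2\|u\|_\infty^2W.
\]
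By \eqref{eq:lsi} we may apply \eqref{eq:herbst} to $f=\theta W$ with $U=\theta^2B^2\|u\|_\infty^2W\le\theta W/4$. Hence $\Ex e^{\theta W}\le e^{\theta\Ex W}(\Ex e^{\theta W})^{1/2}$. Since $\Ex W\le q\|u\|_2^2$, this proves \eqref{eq:W}.

Now let $f=\langle u,Y\rangle$ and define
\[
\alpha_k=\langle u\circ X,Y-Y^k\rangle,\qquad\beta_k=\langle u\circ Y,X-X^k\rangle .
\]
Regularity and the bound $|Y_j|\le BX_j$ give $\sum_k\alpha_k^2\le B^2W$ and $\sum_k\beta_k^2\le B^4W$. Because $Y=X\circ Y$, we have the product rule
\[
f(\eps)-f(\eps^k)=\alpha_k(\eps)-\beta_k(\eps^k),\qquad
\beta_k(\eps^k)=\sum_ju_jY_j^k(X_j^k-X_j).
\]
A term of the last sum can be nonzero only if $X_j^k=1$ and $X_j\neq1$. In that case $Y_j=0$, so the term equals $u_j(Y_j^k-Y_j)(X_j^k-X_j)$. By Cauchy--Schwarz, $|\beta_k(\eps^k)|\le\|u\|_\infty B^2\le1/2$.

If $f-f^k\ge1$, it follows that $f-f^k\le2\alpha_k$. If $0\le f-f^k<1$, then $e^f\le3e^{f^k}$. In all cases, therefore,
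\[
(f-f^k)_+^2e^f\le4\alpha_k(\eps)^2e^{f(\eps)}+6\beta_k(\eps^k)^2e^{f(\eps^k)}.
\]
As $\eps^k$ has the same law as $\eps$, inequality \eqref{eq:lsi} yields $\Ent(e^f)\le\frac52B^4\Ex[We^f]$. The same argument applies to $\lambda u$ for $\lambda\in(0,1]$. Thus \eqref{eq:herbst} gives $\Ex e^f\le\Ex e^{5B^4W}$. The bound on $\|u\|_\infty$ permits $\theta=5B^4$ in \eqref{eq:W}, and \eqref{eq:Y} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:single}]
Rescale so that $\Delta=1$, and let $D=\operatorname{diag}(\eps)$. Put $E=A^\top A-I$, with rows $E_i$. Then
\[
\|E\|\le\kappa,\qquad\|E_i\|_2^2\le\|A^\top a_i\|_2^2\le\kappa,\qquad\|E_i\|_\infty\le\mu .
\]
Let $s=D\bar x$, $b=D(x-\bar x)$ and $g=b+Eb$. As $\phi$ is odd, the signed iterates $\hat s_t=D\hat x_t$ satisfy
\begin{equation}\label{eq:signed}
\hat s_t=\phi\big(s+g+A^\top v+E(s-\hat s_{t-1})\big).
\end{equation}
We must show that $\hat s_T=s$.

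\emph{A noiseless process.} Fix a smooth odd function $\tau$ which is the identity on $[-1/10,1/10]$, has $|\tau|\le1/5$, and is constant on $[1,\infty)$. Fix a smooth function $\chi:\R\to[0,1]$ which vanishes on $[-1/20,1/20]$ and equals $1$ outside $(-1/10,1/10)$. Set $e_0=s$ and
\[
z_t=Ee_{t-1},\qquad e_t=s-\phi(s+\tau(g)+z_t),\qquad X_t=\chi(z_t).
\]
Each $e_t$ is an odd function of $\eps$, so $\Ex e_t=0$, and $\|e_t\|_\infty\le2K$. If $X_{t,j}<1$ then $|\tau(g_j)+z_{t,j}|\le3/10$, and hence $e_{t,j}=0$.

Let $C_1\ge1$ be an absolute constant for which Lemma \ref{lem:reg} applies to $\phi$, $\tau$ and $\chi$. Take $C=\max\{20C_1,16000\}$ and $B_t=(C\kappa K)^{4^t}$. We claim that $e_t$ and $X_t$ are $B_t$-regular. The map $s=e_0$ is $2K$-regular. The map $g$ is $\kappa$-regular, so $\tau(g)$ is $2C_1\kappa^2$-regular. If $e_{t-1}$ is $B_{t-1}$-regular, then both $z_t$ and $s+\tau(g)+z_t$ are $3\kappa B_{t-1}$-regular. By Lemma \ref{lem:reg}, $e_t$ and $X_t$ are then regular with constant $2K+18C_1\kappa^2B_{t-1}^2\le B_{t-1}^4=B_t$. This proves the claim, so Lemma \ref{lem:bern} applies to the pair $(e_t,X_t)$.

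\emph{Decay of the error probability.} For $0\le t\le T$ let $h_t=\ln^{[T-t]}(N/\delta)$ and $q_t=(B_t^6h_t)^{-1}$. For $t<T$ we have $1\le h_t\le h_{t+1}\le e^{h_t}$, and \eqref{eq:H0} gives $\mu\le q_t$. We prove by induction that
\begin{equation}\label{eq:decay}
\max_i\prob(|z_{t,i}|>1/20)\le q_t,\qquad t\in[T].
\end{equation}
For $t=1$, inequality \eqref{eq:hoeff} bounds the left side by $2\exp(-1/(800\rho(\bar x)))$. By \eqref{eq:H1}, with $c$ small enough, this is at most $(C\kappa K)^{-24}e^{-h_0}\le q_1$.

Suppose that \eqref{eq:decay} holds for some $t<T$, so that $\prob(X_{t,j}\ne0)\le q_t$ for all $j$. Apply \eqref{eq:Y} with $u=\pm\lambda E_i$ and $\lambda=(400\kappa B_t^4q_t)^{-1}$, which is allowed because $\mu\le q_t$. Markov's inequality gives
\[
\prob(|z_{t+1,i}|>1/20)\le2\exp\Big(-\frac\lambda{20}+10B_t^4q_t\kappa\lambda^2\Big)=2e^{-\lambda/40}\le2e^{-B_th_t}.
\]
Since $B_th_t\ge B_t-1+h_t$ and $2e^{1-B_t}\le B_t^{-24}=B_{t+1}^{-6}$, the right side is at most $q_{t+1}$. This proves \eqref{eq:decay}.

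\emph{The good event.} Consider the three conditions
\begin{equation}\label{eq:good}
\|Eb\|_\infty\le\tfrac1{20},\qquad\|z_T\|_\infty\le\tfrac1{20},\qquad
\|E_i\circ X_t\|_2^2\le B_t^{-3}\ \text{ for all }i\text{ and }1\le t<T.
\end{equation}
None of them involves $v$. By \eqref{eq:hoeff} and \eqref{eq:H1}, the first fails with probability at most $\delta/3$ when $c$ is small. The second fails with probability at most $Nq_T\le\delta/3$. For the third, use \eqref{eq:W} with $u=E_i$ and $\theta=(2B_t\mu)^{-2}$. As $2\kappa q_t\le B_t^{-3}/2$, Markov's inequality and \eqref{eq:H0} give
\[
\prob\big(\|E_i\circ X_t\|_2^2>B_t^{-3}\big)\le\exp\Big(-\frac1{8B_t^5\mu^2}\Big)\le(N/\delta)^{-B_T}.
\]
The sum over $i$ and $t$ is at most $\delta T4^{1-B_T}\le\delta/3$. Thus \eqref{eq:good} holds with probability at least $1-\delta$.

\emph{Restoring the noise.} Assume \eqref{eq:good} and let $\|v\|_P\le1/20$. Then $\|g\|_\infty\le1/10$, so $\tau(g)=g$. Put $d_t=\hat s_t-(s-e_t)$ and $p_t=A^\top v-Ed_{t-1}$. We have $d_0=0$, and \eqref{eq:signed} becomes
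\begin{equation}\label{eq:diff}
\hat s_t=\phi(s+g+z_t+p_t),\qquad d_t=\phi(s+g+z_t+p_t)-\phi(s+g+z_t).
\end{equation}
The atoms of a stripe are supported in three patches, and the atoms overlapping them lie in two stripes. Hence $\|A^\top v\|_Q\le\sqrt{3\kappa}\|v\|_P\le\kappa$ and $\|Ed\|_Q\le2\kappa\|d\|_Q$ for every $d$. By induction,
\begin{equation}\label{eq:local}
\|d_t\|_Q\le8\big(\kappa+2\kappa\|d_{t-1}\|_Q\big)\le B_t .
\end{equation}
We claim that $\|p_t\|_\infty\le1/10$ for all $t\in[T]$. For $t=1$ this follows from $\|A^\top v\|_\infty\le\|v\|_P\le1/20$. Suppose it holds for some $t<T$. Wherever $X_{t,j}<1$, both arguments of $\phi$ in \eqref{eq:diff} lie on the plateau of $s_j$. Therefore $d_t=X_t\circ d_t$. Since $E_i$ is supported in a stripe,
\[
|\langle E_i,d_t\rangle|\le\|E_i\circ X_t\|_2\|d_t\|_Q\le B_t^{-1/2}\le1/20,
\]
which gives the claim for $t+1$. Finally $\|g+z_T+p_T\|_\infty\le1/4$, so $\hat s_T=s$.
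\end{proof}

The decoder can also be built from ReLUs. Let $n_Q$ be the number of atoms in a stripe. In \eqref{eq:block}, replace $\phi$ by an odd function which agrees with it on the plateaus and is within $\Delta n_Q^{-1/2}$ of it everywhere. Keeping $\phi$ in the noiseless process, the only change to the proof is an extra $1$ in the middle term of \eqref{eq:local}. Linear interpolation provides such a function with $O(Kn_Q^{1/4})$ ReLUs.

It remains to pass from one layer to the whole pathway.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F_l$ be the event that $x^{(l)}$ satisfies \eqref{eq:H1} but the conclusion of Lemma \ref{lem:single} fails at layer $l$. The code $x^{(l)}$ is determined by $D^{(l+1)},\dots,D^{(L)}$, which are independent of $D^{(l)}$. Conditioning on them gives $\prob(F_l)\le\delta$. Suppose that $H$ occurs and no $F_l$ does. If $\hat x^{(l-1)}=x^{(l-1)}+v^{(l-1)}$, as is true for $l=1$, then the $l$th block returns $\bar x^{(l)}=x^{(l)}+v^{(l)}$. The theorem follows by induction and a union bound.
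\end{proof}

\section{Limits on the recovery of activation pathways}
In this section $L=1$ and there is no noise. A \emph{decoder} is any measurable, possibly randomised, function of $A$, $D$ and $ADx$, with no limit on its running time.

Fix $\kappa\ge2$. Consider the convolutional matrices with at most $N$ atoms, coherence at most $\mu$ and $\|A\|^2\le\kappa$, and the codes with stripe sparsity at most $S$ and nonzero magnitudes in $[1,R]$. Call $S$ \emph{achievable} if each such matrix has a decoder which, for each such code, returns its support with probability at least $1/2$. Let $S^*(\mu,R,N)$ be the supremum of the achievable integers.

\begin{theorem}\label{thm:law}
Fix $\kappa\ge2$ and $\gamma\in(0,1)$. For all sufficiently small $\mu$, all $R\ge1$ and all $\mu^{-4}\le N\le\exp(\mu^{-1+\gamma})$,
\[
\min\{S^*(\mu,R,N),\mu^{-2}\}\asymp\frac1\mu+\frac{\mu^{-2}}{1+(R-1)^2\ln N},
\]
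with constants depending only on $\kappa$. If instead $N\ge\exp(\mu^{-1})$, then $S^*(\mu,R,N)\asymp\mu^{-1}$ for all $R\ge1$.
\end{theorem}

For $R$ bounded away from $1$, the better of the uniform bound and the one step bound \eqref{eq:old} is therefore optimal among all decoders. As $R$ approaches $1$, further layers gain a factor of up to $\ln N$, and the quantising decoder attains the optimal order. The last assertion shows that a condition such as \eqref{eq:H0} is necessary.

The impossibility statements come from two examples. In the first, one atom is a multiple of the sum of many others, so that switching it on is imitated by a slight change in their magnitudes.

\begin{lemma}\label{lem:lower}
Let $0<\mu\le1/2$, $M\ge1$, and let $k$ be an integer with $\mu^{-1}\le k\le\mu^{-2}$. In each case below there is a convolutional matrix with $M$ positions, $k+1$ filters, coherence at most $\mu$ and $\|A\|^2\le2$. For every decoder there is then a code of stripe sparsity at most $k+1$, with nonzero magnitudes in $[1,R]$, whose support is recovered with probability at most $e^{-Mp}$.
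\begin{enumerate}
\item[(i)] If $\mu k(R-1)\ge\pi$, one may take $p=\frac14\exp\big(-20/(\mu^2k(R-1)^2)\big)$.
\item[(ii)] For every $R\ge1$, one may take $p=2^{-k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both examples use a local dictionary in $\R^{k\times(k+1)}$ with stride $k$. Patches are then disjoint, and a stripe is a single position. We draw the code at random, independently at each position. If the best probability of identifying the support at one position is at most $1-p$, then by independence any decoder succeeds with probability at most $(1-p)^M$. Averaging gives a deterministic code with the same bound.

(i) Let $a_0\in\R^k$ be a unit vector, and let $u_1,\dots,u_k$ be the unit vertices of a centred regular simplex in $a_0^\perp$. Put $a_j=\mu a_0+\sqrt{1-\mu^2}\,u_j$. For distinct $i,j\ge1$,
\[
\langle a_0,a_j\rangle=\mu,\qquad\langle a_i,a_j\rangle=\mu^2-\frac{1-\mu^2}{k-1}\in[-\mu,0],\qquad a_0=\frac1{\mu k}\sum_{j=1}^ka_j .
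\]
The eigenvalues of $\sum_{j=0}^ka_ja_j^\top$ are $1+k\mu^2$ and $(1-\mu^2)k/(k-1)$, both at most $2$.

Let $\eta=R-1$. Draw $x_0$ uniformly from $\{0,1\}$, and draw $x_1,\dots,x_k$ independently with density $\psi^2$, where
\[
\psi(t)=\sqrt{2/\eta}\,\sin(\pi(t-1)/\eta)\,\mathbf 1_{[1,R]}(t).
\]
This is the classical density of least Fisher information on an interval \cite{Bickel}. Given the signs, the observed patch is a function of the $k$ numbers $x_j+\eps_j\eps_0x_0/(\mu k)$. The decoder must therefore distinguish a product density from its translate by $\sigma=\pm1/(\mu k)$ in each coordinate.

Since $\|\psi'\|_{L^2}=\pi/\eta$ and $\pi|\sigma|\le\eta$, the Hellinger affinity in one coordinate is
\[
\int\psi(t)\psi(t-\sigma)\,dt=1-\tfrac12\|\psi-\psi(\cdot-\sigma)\|_{L^2}^2\ge1-\frac{\pi^2\sigma^2}{2\eta^2}\ge e^{-\pi^2\sigma^2/\eta^2}.
\]
The two product densities $f_0,f_1$ thus satisfy $\int\sqrt{f_0f_1}\ge\exp(-\pi^2/(\mu^2k\eta^2))$. By Le Cam's inequality \cite[Chapter 2]{Tsy}, any test errs with probability at least $\frac12\int\min\{f_0,f_1\}\ge\frac14(\int\sqrt{f_0f_1})^2\ge p$.

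(ii) Take the $k+1$ unit vertices of a centred regular simplex in $\R^k$. Their coherence is $1/k\le\mu$, the squared norm is $1+1/k$, and they sum to zero. Let the local code be all ones or all zeros with equal probability. With probability $2^{-k}$ all $k+1$ signs agree, and then both codes produce the zero patch. Any test therefore errs with probability at least $2^{-k-1}$.
\end{proof}

The forward pass in \cite{MT} is also told the size of the support. This raises the bounds in Lemma \ref{lem:lower} by a factor of at most $M+1$, since the size takes at most $M+1$ values and could be guessed.

If the bound on $\|A\|$ is dropped, the examples can be realised with one channel and stride one. Spread each of the $k$ coordinates evenly over $w=\lceil1/\mu\rceil$ pixels, with weight $w^{-1/2}$, choosing the $kw$ pixels to have distinct pairwise differences. Inner products at one position are unchanged. On a signal of at least twice the filter length, atoms at different positions share at most one pixel, so their inner product is at most $1/w\le\mu$ in magnitude. One then activates only positions two filter lengths apart.

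\begin{proof}[Proof of Theorem \ref{thm:law}]
We begin with achievability. Suppose that two distinct codes of stripe sparsity $S$ give the same data, and let $h_i$ be the entry of largest magnitude in their signed difference $h$. From $\langle a_i,Ah\rangle=0$ we get $|h_i|\le\mu(2S-1)|h_i|$. Hence every $S\le1/(2\mu)$ is achievable, for any $N$, as in \cite{PSE}.

Now let $\mu^{-4}\le N\le\exp(\mu^{-1+\gamma})$ and $\eta=R-1$. Suppose that $\mu^2S(1+\eta^2\ln N)$ is at most a small constant depending on $\kappa$. If $\eta\le1/20$, apply Lemma \ref{lem:single} with $\mathcal X=\{0,\pm1\}$, $\delta=1/2$ and $T=\ln^*(2N)$. Here $\rho(\bar x)\le\mu^2S$ and $\rho(\bar x-x)\le\mu^2S\eta^2$, so \eqref{eq:H1} holds. Condition \eqref{eq:H0} holds for small $\mu$, as noted after Theorem \ref{thm:main}. If $\eta>1/20$, then $R\le21\eta$. By \eqref{eq:hoeff}, thresholding $A^\top ADx$ at $1/2$ fails with probability at most $2N\exp(-1/(8\mu^2SR^2))\le1/2$. In both cases $S$ is achievable.

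For the converse, if $\eta^2\ln N\le240$ then the claimed order is $\mu^{-2}$ and there is nothing to prove. Otherwise set
\[
k=\Big\lceil\max\Big\{\frac1\mu,\frac{120}{\mu^2\eta^2\ln N}\Big\}\Big\rceil,\qquad M=\Big\lfloor\frac N{k+1}\Big\rfloor .
\]
For small $\mu$ we have $k\le\mu^{-2}$ and $M\ge N^{1/3}$. Also $(\mu k\eta)^2\ge120k/\ln N\ge120$, because $k\ge1/\mu\ge\ln N$. Lemma \ref{lem:lower}(i) bounds the success probability by $\exp(-N^{1/6}/4)<1/2$. Thus $S^*\le k$, which has the required order.

Finally, let $N\ge e^{1/\mu}$ and $k=\lceil1/\mu\rceil$. For small $\mu$ we may take $M=2^{k+1}$ in Lemma \ref{lem:lower}(ii), which gives $S^*\le k$.
\end{proof}

Our last result shows that the iterated logarithm in the crosstalk condition \eqref{eq:H1} cannot be improved for the recursion \eqref{eq:block}. This remains so if the activation changes from layer to layer. The result covers $\phi$ for the alphabet $\{0,\pm1\}$, as well as hard and soft thresholding at any level up to $1/2$.

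\begin{theorem}\label{thm:depth}
Let $T,k,M$ be positive integers with
\[
16\mu^{-1}\le k\le\mu^{-2}/4,\qquad\mu^2\ln M\le2^{-14},\qquad\mu^2k\ge320/\ln^{[T]}M .
\]
There is a convolutional matrix with $M$ positions, at most $\mu^{-2T}$ filters, coherence $\mu$ and $\|A\|^2\le2$, and a code $x\in\{0,1\}^N$ with $\rho(x)=\mu^2k$, for which the following holds. If \eqref{eq:block} is run with any odd activations $\phi_1,\dots,\phi_T$ satisfying $|\phi_t(r)|\ge1/2$ for $|r|\ge1$, then $\prob(\supp\hat x_T=\supp x)\le\exp(-\sqrt M)$.
\end{theorem}

\begin{proof}
We first prove a tail estimate. Let $Y_1,\dots,Y_n$ be independent and symmetric with $\prob(|Y_j|\ge1/2)\ge q$. If $16\mu^{-1}\le nq\le\mu^{-2}$, then
\begin{equation}\label{eq:anti}
\prob\Big(\mu\Big|\sum_jY_j\Big|\ge1\Big)\ge\exp\Big(-\frac{160}{\mu^2nq}\Big).
\end{equation}
By Chebyshev's inequality, with probability at least $1/2$ there are at least $nq/2$ terms with $|Y_j|\ge1/2$. Condition on such magnitudes. Let $J=\lceil64/(\mu^2nq)\rceil\le nq/2$, and split all the terms into $J$ groups, each with at least $nq/(4J)$ of these large terms. Each group sum is a Rademacher sum of variance at least $nq/(16J)$. By the Paley--Zygmund inequality and symmetry, it is at least $\frac18\sqrt{nq/J}$ with probability at least $3/32$. If this happens in every group, the total is at least $\frac18\sqrt{Jnq}\ge1/\mu$. Counting both signs, the probability in \eqref{eq:anti} is at least $(3/32)^J$. Since $J\le65/(\mu^2nq)$, this proves \eqref{eq:anti}.

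Take a rooted tree with leaves at level $0$ and root at level $T$. Vertices at level $1$ have $k$ children, and higher vertices have $d=\lfloor\mu^{-2}/4\rfloor\ge\mu^{-2}/8$ children. The tree has at most $2d^T\le\mu^{-2T}$ vertices. Its adjacency matrix $\Gamma$ has norm at most $2\sqrt d$, so $G=I+\mu\Gamma$ has spectrum in $[0,2]$. Use $G^{1/2}$ as the local dictionary, with disjoint patches, and let $x$ be the indicator of the leaves. Then $\rho(x)=\mu^2k$.

At each position the signed iterates satisfy $\hat s_t=\phi_t(Gs-\mu\Gamma\hat s_{t-1})$, where $s$ is the signed local code. The vector $Gs$ vanishes above level $1$, so by induction $\hat s_t$ vanishes above level $t$. At a vertex $i$ of level $t$ we therefore have
\[
\hat s_{1,i}=\phi_1\Big(\mu\sum_{j\text{ child of }i}\eps_j\Big)\quad(t=1),\qquad
\hat s_{t,i}=\phi_t\Big(-\mu\sum_{j\text{ child of }i}\hat s_{t-1,j}\Big)\quad(t\ge2).
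\]
The summands are symmetric and depend on disjoint sets of leaves.

Let $u_t=\ln^{[T-t+1]}M$. The hypotheses give $u_1\ge1280$, and so $u_{t+1}=e^{u_t}$. We claim that $\prob(|\hat s_{t,i}|\ge1/2)\ge e^{-u_t/2}$ at level $t$. For $t=1$ this is \eqref{eq:anti} with $n=k$ and $q=1$. For $t<T$ we have $e^{-u_t/2}\ge(\ln M)^{-1/2}\ge128\mu$. We may thus apply \eqref{eq:anti} with $n=d$ and $q=e^{-u_t/2}$, which gives probability at least $\exp(-1280e^{u_t/2})\ge e^{-u_{t+1}/2}$ at level $t+1$.

Each of the $M$ roots is inactive, yet is independently declared active with probability at least $e^{-u_T/2}=M^{-1/2}$. The theorem follows.
\end{proof}

\section{Concluding remarks}
With arbitrary supports and random signs, the logarithm in the DCSC sparsity bound has two causes. One is the use of a single thresholding step, and $\ln^*N$ weight tied layers remove it. The other is uncertainty in the magnitudes, which costs $(R-1)^2\ln N$ under any decoder. This identifies a role for the activation function beyond sparsification. When it is flat at the nonzero activation levels as well as at zero, a correctly decoded neuron contributes only its rounding error to the crosstalk, and a constant density of activations becomes recoverable.

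Several questions remain. Theorem \ref{thm:main} assumes a bound on $\|A\|$, which \eqref{eq:old} does not, and its constants are far from practical. Theorem \ref{thm:law} does not cover the window $\ln N=\mu^{-1+o(1)}$ below $\mu^{-1}$, or sparsities above $\mu^{-2}$. Theorem \ref{thm:depth} concerns the weight tied recursion only, and we do not know whether another architecture of constant depth can reach sparsity of order $\mu^{-2}$ on every support.

\end{document}
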